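\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\paradot#1{\vspace{1.3ex plus 0.5ex minus 0.5ex}\noindent{\bf{#1.}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\paradot{#1}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\def\E{{\bf E}}
\def\N{\mathbb N}
\def\C{{\cal C}}
\def\I{{\cal I}}
\def\X{{\cal X}}
\def\eps{\varepsilon}
\let\phi\varphi

\begin{document}

\title{\bf\Large On Sequence Prediction\\ for the Union of Two Predictable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take two classes of probability measures on infinite sequences over a finite
alphabet, each of which has a predictor. Does their union have one? The answer
is known to be yes for the expected Kullback--Leibler (KL) error averaged over
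time, and for almost sure convergence of the error. We show that for the
expected error without time averaging the answer is no, whatever predictor is
used. There is a class with vanishing expected KL error to which not even the
fair coin can be added. We then find which rates of convergence exclude this.
For a non-increasing rate $\eta_n\ge1/n$, the i.i.d.\ measures on $r+1$ letters
can be added to every class predictable at rate $\eta_n$ if and only if
$\eta_n=O(n^{-r/2})$. Two classes with expected KL error $o(1/n)$ always have a
predictable union, while two classes with error $O(1/n)$ need not.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Letters $x_1,x_2,\dots$ of a finite alphabet $\X$ are revealed one at a time,
and before each of them a forecaster announces its probability distribution.
The forecaster knows only that the true measure $\mu$ lies in some class. Often
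there are two candidate classes, each with a good predictor, and one would like
a predictor that works whichever of them contains $\mu$.

The usual solution is to average the two predicting measures. By the theorem of
Blackwell and Dubins \cite{BD} this works when $\mu$ is absolutely continuous
with respect to one of them. Ryabko and Hutter \cite{RH} examined averaging
under weaker criteria, with the aim of learning how much a predictable class
can be enlarged (see also \cite[Ch.~7]{R20}). They showed that it preserves
prediction in expected KL divergence averaged over time \cite[Prop.~9]{RH}, and
that it can destroy prediction on every step \cite[Prop.~10]{RH}.

The latter result concerns one way of combining predictors, and leaves room for
better ones. For almost sure convergence on every step a better one exists.
Noguchi \cite{No} characterized the classes predictable in this sense by
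countable families of conditioning rules, and his characterization is stable
under unions. Ryabko and Ryabko \cite{RR} showed that one cannot predict all
processes for which some stationary predictor is good, but that involves
combining a continuum of predictors.

There remains a criterion which \cite[Sec.~5]{RH} proposes without studying it:
convergence of the \emph{expected} error on step $n$, with no averaging over
time. This is the statistician's notion of vanishing risk. It is also the sense
in which all stationary ergodic measures can be predicted on every step
\cite{MYA}, although almost sure prediction of them is impossible
\cite{Ba,BR}. Under this criterion, estimators for two models of i.i.d.\ data
can be combined by averaging the forecasts of a mixture over time \cite{Ya}.
For arbitrary measures we know of no earlier result on unions. For the absolute
distance the criterion lies between almost sure convergence and convergence of
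expected averages, so one might expect a positive answer.

\paradot{The first question}
Can the time average be removed from \cite[Prop.~9]{RH} if we are free to
choose any predictor for the union? We show that it cannot, even if one of the
classes consists of the fair coin alone. We construct a class that is predicted
with vanishing expected KL error. Yet every predictor that is right about the
fair coin does no better than guessing, infinitely often, on some member of
this class (Theorem~\ref{th:single}). The coin can be replaced by any
non-atomic measure that is positive on all words.

\paradot{The second question}
How fast must the expected errors decrease for the union to be predictable? The
answer involves the other subject of \cite{RH}, dominance with decreasing
coefficients $c_n$. If one of the classes is dominated with coefficients $c_n$,
then any rate $o(c_n)$ suffices (Theorem~\ref{th:dom}). For the class $\I$ of
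i.i.d.\ measures on $r+1$ letters, which is dominated with coefficients of
order $n^{-r/2}$ \cite{KT}, we find the exact boundary. Among non-increasing
rates $\eta_n\ge1/n$, the class $\I$ can be added to every class of rate
$\eta_n$ if and only if $\eta_n=O(n^{-r/2})$ (Theorem~\ref{th:iid}). For two
arbitrary classes with a common rate, the boundary lies between $o(1/n)$ and
$O(1/n)$.

\paradot{Contents}
Section~\ref{sec:def} fixes the notation. Section~\ref{sec:dom} constructs
predictors for unions. Section~\ref{sec:single} gives the example with a single
added measure, and Section~\ref{sec:iid} determines the threshold for i.i.d.\
measures. Section~\ref{sec:misc} discusses the assumptions of the main example.

\section{Notation and Definitions}\label{sec:def}

The alphabet is $\X=\{0,\dots,r\}$ with $r\ge1$, and logarithms are natural. As
in \cite{RH}, $x_{1:n}$ stands for $x_1,\dots,x_n$ and $x_{<n}$ for
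$x_{1:n-1}$. For a probability measure $\mu$ on $\X^\infty$ let
$\mu_n=\mu(x_n=\cdot\,|x_{<n})$. A \emph{predictor} $\rho$ specifies a
distribution $\rho_n$ on $\X$ for every $n$ and every $x_{<n}$, and so defines
a measure. Put
\[
 a_n(\mu,\rho)=\sum_{x\in\X}|\mu_n(x)-\rho_n(x)|,\qquad
 d_n(\mu,\rho)=\sum_{x\in\X}\mu_n(x)\log\frac{\mu_n(x)}{\rho_n(x)} .
\]
We have $a_n\le2$, Pinsker's inequality $a_n^2\le2d_n$, and the chain rule
$\sum_{t\le n}\E_\mu d_t(\mu,\rho)=\E_\mu\log(\mu(x_{1:n})/\rho(x_{1:n}))$.
A \emph{rate} is a sequence of positive numbers tending to $0$.

\begin{definition}[Prediction on every step]
A predictor $\rho$ predicts $\mu$
\begin{itemize}
\item almost surely if $a_n(\mu,\rho)\to0$ $\mu$-a.s.;
\item in the mean if $\E_\mu a_n(\mu,\rho)\to0$;
\item at rate $\eta_n$ if $\E_\mu d_n(\mu,\rho)=O(\eta_n)$.
\end{itemize}
A class is predictable in one of these senses if a single $\rho$ predicts all
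its members in that sense.
\end{definition}

Prediction in the mean says that $a_n\to0$ in probability. It follows from
almost sure prediction, and also from $\E_\mu d_n\to0$. The constant in
$O(\eta_n)$ may depend on $\mu$, but in our lower bounds it will not.

We use a weak form of the dominance of \cite[Def.~3]{RH}, which requires
$\tau(x_{1:n})\ge c_n\mu(x_{1:n})$ for all words.

\begin{definition}[Dominance in probability]
A measure $\tau$ dominates a class $\C$ in probability with coefficients
$c_n\in(0,1]$ if $\mu\{\tau(x_{1:n})<c_n\mu(x_{1:n})\}\to0$ for every
$\mu\in\C$.
\end{definition}

\section{Dominance and Predictable Unions}\label{sec:dom}

Let $\C_1,\C_2$ be classes, which we may take to be disjoint. Let
$\rho^1,\rho^2$ be predictors and $\eta_n$ a rate. We assume:
\begin{quote}
(A)\ \ For $i=1,2$, the predictor $\rho^i$ predicts each $\mu\in\C_i$ either
almost surely or at rate $\eta_n$.
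\end{quote}
When $\mu\in\C_i$ we call $\rho^i$ the \emph{right} predictor and the other one
\emph{wrong}.

We compare the predictors on steps where they disagree. This idea is familiar
from the comparative testing of forecasters \cite{AW,FS}, and our score is the
Scheff\'e score of density estimation \cite{DL}. The difficulty here is that
the right predictor may lose most of these comparisons, since each of them may
take place on an event of small probability. So we compare only on sparse sets
of steps chosen in advance.

Fix a \emph{level} $l\in\{0,1,\dots\}$, put $\eps=2^{-l}$ and
$\kappa=\eps^2/32$, and let
\[
 D_t=\{\eps<a_t(\rho^1,\rho^2)\le2\eps\}.
\]
Step $t$ is a \emph{dispute} if $D_t$ occurs; this is determined by $x_{<t}$.
Its score is
\[
 Y_t={\bf 1}\{x_t\in X_t\}-\tfrac12\big(\rho^1_t(X_t)+\rho^2_t(X_t)\big),
 \qquad X_t=\{x:\rho^1_t(x)>\rho^2_t(x)\}.
\]
A finite set of disputes \emph{elects} $\rho^1$ if its total score is positive,
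and $\rho^2$ otherwise. For a non-random set $S\subset\N$ and $L\in\N$ define
the events
\begin{align*}
 U_t(S,L)&=D_t\cap\{S\cap[1,t)\text{ contains fewer than $L$ disputes}\},\\
 V_t(S,L)&=\{S\cap[1,t)\text{ contains at least $L$ disputes, and the first $L$ elect }\rho^1\}.
\end{align*}
Both depend only on $x_{<t}$ and $S\cap[1,t)$. A sequence belongs to
$U_t(S,L)$ for at most $L$ values of $t\in S$, so every measure $\tau$ satisfies
\begin{equation}\label{eq:count}
 \sum_{t\in S}\tau(U_t(S,L))\le L .
\end{equation}

For $\mu\in\C_i$ let
$b_\mu(S)=\mu\{a_t(\mu,\rho^i)>\eps/4\text{ for some }t\in S\}$. If $\mu$ is
predicted almost surely, then $b_\mu([j,\infty))\to0$ as $j\to\infty$. If it is
predicted at rate $\eta_n$, then the inequalities of Pinsker and Markov give a
constant $C_\mu$, depending also on $l$, such that for all large $j$
\begin{equation}\label{eq:b}
 b_\mu(S)\le C_\mu\sum_{t\in S}\eta_t\qquad\text{for all }S\subset[j,\infty).
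\end{equation}

\begin{lemma}[Elections]\label{lem:vote}
Assume (A). For all $S,L,t$,
\begin{align*}
 \mu(D_t\setminus V_t(S,L))&\le e^{-\kappa L}+b_\mu(S)+\mu(U_t(S,L))&&\text{if }\mu\in\C_1,\\
 \mu(V_t(S,L))&\le e^{-\kappa L}+b_\mu(S)&&\text{if }\mu\in\C_2.
\end{align*}
If $\sum_{t\in S}\eta_t<\infty$ and $\mu\in\C_1\cup\C_2$, then $\mu$-a.s.\ there
are only finitely many $L$ such that $S$ contains at least $L$ disputes and the
first $L$ elect the wrong predictor.
\end{lemma}

\begin{proof}
Let $\mu\in\C_i$. We have
$\rho^1_t(X_t)-\rho^2_t(X_t)=\frac12a_t(\rho^1,\rho^2)$ and
$|\mu_t(X_t)-\rho^i_t(X_t)|\le\frac12a_t(\mu,\rho^i)$. Hence on a dispute with
$a_t(\mu,\rho^i)\le\eps/4$ the conditional mean of $Y_t$ is at least $\eps/8$
if $i=1$, and at most $-\eps/8$ if $i=2$.

Take the centred scores ${\bf 1}\{x_t\in X_t\}-\mu_t(X_t)$ at the successive
disputes in $S$, followed by zeros if the disputes run out. These are
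martingale differences, each confined to a predictable interval of length~1.
Outside the event defining $b_\mu(S)$, a wrong election by $L$ disputes requires
the sum of the first $L$ differences to deviate by $L\eps/8$ in a specified
direction. By the Hoeffding--Azuma inequality this has probability at most
$e^{-L\eps^2/32}$, which gives both bounds.

If $\sum_{t\in S}\eta_t<\infty$, then (A) and (\ref{eq:b}) imply that a.s.\
$a_t(\mu,\rho^i)\le\eps/4$ for all but finitely many $t\in S$. The last claim
now follows from the strong law for bounded martingale differences.
\end{proof}

\begin{lemma}[From tests to a predictor]\label{lem:test}
Assume (A). Suppose that for every level and every $j\in\N$ there are a set
$R_j\subset\N$ with $\sum_{t\in R_j}\eta_t<\infty$, and events $G^j_t$,
$t\notin R_j$, determined by $x_{<t}$, such that as $j\to\infty$
\[
 \sup_{t\notin R_j}\mu(D_t\setminus G^j_t)\to0\ \ (\mu\in\C_1),\qquad
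 \sup_{t\notin R_j}\mu(G^j_t)\to0\ \ (\mu\in\C_2).
\]
Then $\C_1\cup\C_2$ is predictable in the mean.
\end{lemma}

\begin{proof}
Fix a level. Choose $1=n_1<n_2<\dots$ with
$\sum_{t\in R_j,\,t\ge n_j}\eta_t\le2^{-j}$ for $j\ge2$. Let $j(t)=j$ for
$n_j\le t<n_{j+1}$, and let $R=\{t:t\in R_{j(t)}\}$. Then
$\sum_{t\in R}\eta_t<\infty$.

On a dispute $t\notin R$ choose $\rho^1$ if $G_t^{j(t)}$ occurs, and $\rho^2$
otherwise. On a dispute $t\in R$ choose the predictor elected by all earlier
disputes in $R$. Let $W^l_t$ be the event that $t$ is a dispute of level $l$
and the wrong predictor is chosen. Then $\mu(W^l_t)\to0$. Outside $R$ this is
the hypothesis, and along $R$ it follows from the last claim of
Lemma~\ref{lem:vote}.

Every step with $\rho^1_t\ne\rho^2_t$ is a dispute of exactly one level. Let
$\sigma_t$ be the forecast chosen at that level, or the common forecast if
$\rho^1_t=\rho^2_t$. For $\mu\in\C_i$ and any $l_0$,
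\[
 \E_\mu a_t(\mu,\sigma)\le\E_\mu a_t(\mu,\rho^i)+2^{-l_0}+2\sum_{l\le l_0}\mu(W^l_t).
\]
Let $t\to\infty$ and then $l_0\to\infty$.
\end{proof}

A dominating measure tells us on which steps to hold the elections. We select
them greedily; a greedy covering with respect to a predictor is also used in
\cite{R10}, where it selects measures rather than steps.

\begin{theorem}[\boldmath$\eta_n=o(c_n)$ suffices]\label{th:dom}
Assume (A), and let $\tau$ dominate $\C_1$ in probability with coefficients
$c_n$. If $\eta_n=o(c_n)$, then $\C_1\cup\C_2$ is predictable in the mean.
\end{theorem}

\begin{proof}
Fix a level and $j$. Choose $s\ge j$ such that $\eta_t\le c_t/j^3$ for $t\ge s$.
Define $S\subset[s,\infty)$ recursively: $t\ge s$ belongs to $S$ if and only if
$\tau(U_t(S,j))>c_t/j$. By (\ref{eq:count}), $\sum_{t\in S}c_t\le j^2$, so
$\sum_{t\in S}\eta_t\le1/j$. Thus under either alternative of (A) we have
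$b_\mu(S)\to0$ as $j\to\infty$.

Put $R_j=[1,s)\cup S$ and $G^j_t=V_t(S,j)$. For $\mu\in\C_1$ and $t\notin R_j$,
\[
 \mu(U_t(S,j))\le\frac1j+\sup_{n\ge j}\mu\{\tau(x_{1:n})<c_n\mu(x_{1:n})\},
\]
which tends to $0$ as $j\to\infty$. Lemma~\ref{lem:vote} now gives the
hypotheses of Lemma~\ref{lem:test}.
\end{proof}

\begin{corollary}[Countable classes and fast classes]\label{cor:pos}
The class $\C_1\cup\C_2$ is predictable in the mean in each of the following
cases.
\begin{itemize}
\item[(i)] $\C_1$ is countable and $\C_2$ is predictable at some rate.
\item[(ii)] Some $\rho^1$ has $\E_\mu d_n(\mu,\rho^1)=o(1/n)$ for each
$\mu\in\C_1$, and $\C_2$ is predictable almost surely or at a rate $n^{-\beta}$,
$\beta>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) A mixture of $\C_1$ with positive weights predicts $\C_1$ almost surely
\cite{BD}. It dominates $\C_1$ in probability with any coefficients tending to
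$0$. Take $c_n=\min(1,\sqrt{\eta_n})$, where $\eta_n$ is the rate of $\C_2$.

(ii) Condition (A) holds with $\eta_n=n^{-\beta}$ for some $0<\beta\le1$. Obtain
$\tau_n$ by mixing $\rho^1_n$ with the uniform distribution, the latter with
weight $2^{-n}$. Then $d_n(\mu,\tau)$ is finite and at most
$d_n(\mu,\rho^1)+2^{1-n}$. For $\mu\in\C_1$ the chain rule shows that
$\Lambda_n=\log(\mu(x_{1:n})/\tau(x_{1:n}))$ has mean $o(\log n)$. Its negative
part has mean at most $\E_\mu e^{-\Lambda_n}\le1$. By Markov's inequality,
$\mu\{\Lambda_n>\frac\beta2\log n\}\to0$. So we can take $c_n=n^{-\beta/2}$.
\end{proof}

\section{Adding a Single Measure}\label{sec:single}

Corollary~\ref{cor:pos}(i) allows an arbitrarily slow rate, provided that it is
common to the whole class. Without a common rate the conclusion fails already
when one measure is added.

\begin{theorem}[\boldmath$\E d_n\to0$ on the class, $\E a_n\not\to0$ on the union]\label{th:single}
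Let $\nu$ be a non-atomic measure that is positive on all words. There are a
class $\C$ and a predictor $\rho$ with $\E_\mu d_n(\mu,\rho)\to0$ for all
$\mu\in\C$, such that for every $\sigma$ that predicts $\nu$ in the mean some
$\mu\in\C$ has
\[
 \limsup_{n\to\infty}\E_\mu a_n(\mu,\sigma)\ge2\,(1-1/|\X|).
\]
\end{theorem}

The constant is the largest error that the uniform forecast can make.

In the construction, $\rho$ departs from $\nu$ only when a flag is raised. The
flag has probability about $2^{-J}$, where $J$ counts certain rare events.
Under $\nu$ the counter stops, so flags keep a non-vanishing probability and
$\sigma$ must learn to ignore them. A measure in $\C$ imitates $\nu$ until this
has happened. It then raises a flag on purpose, follows $\rho$, and increments
the counter. The increments make its later imitations of $\nu$ less and less
costly for~$\rho$.

\begin{proof}
\emph{Blocks.} Since $\nu$ has no atoms, compactness gives
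$\max_{w\in\X^m}\nu(w|h)\to0$ as $m\to\infty$ for every word $h$. We divide time
into blocks $(N_{k-1},N_k]$, starting from $N_0=0$. Given $N_{k-1}$, choose
$T_k>N_{k-1}$ such that
\begin{equation}\label{eq:address}
 \nu(x_{1:T_k}|x_{1:N_{k-1}})\le2^{-k}\qquad\text{for all }x_{1:T_k}.
\end{equation}
After step $T_k$ place consecutive disjoint intervals $I_h$, one for each
$h\in\X^{T_k}$, and call them \emph{windows}. Make each so long that, given any
past preceding it, every word on it has conditional $\nu$-probability at most
$2^{-k-1}$. Let $N_k$ be the step after the last window. The window $I_h$ with
$h=x_{1:T_k}$ is \emph{active}.

For each past preceding the active window and each $0\le j\le k$, fix a set of
words on this window with conditional $\nu$-probability in
$[2^{-j-1},2^{-j}]$. Such a set is obtained by adding words one at a time. Let
$A_{k,j}$ be the event that the word on the active window lies in this set.
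Define the counter and the flag by
\[
 J_k=\#\{i<k:A_{i,i}\text{ occurs}\},\qquad F_k=A_{k,J_k}.
\]
The counter $J_k$ is known before block $k$. Since $\nu(A_{i,i})\le2^{-i}$, the
limit $J_\infty=\lim_k J_k$ is finite $\nu$-a.s.

\emph{The predictor.} Let $\rho_n=\nu_n$ unless $n=N_k$ and $F_k$ occurs. In
that case $\rho_n$ spreads mass $1/(J_k+1)$ uniformly over $\X$ and puts the
rest on a letter of least $\nu_n$-probability. On such a step
\begin{equation}\label{eq:flag}
 d_n(\nu,\rho)\le\log\big(|\X|(J_k+1)\big),\qquad
 a_n(\nu,\rho)\ge2\Big(1-\frac1{J_k+1}\Big)\Big(1-\frac1{|\X|}\Big).
\end{equation}

\emph{The class.} Let $K\subset\N$ contain no two consecutive numbers. Call
block $k$ \emph{special} if $k\in K$ or $k-1\in K$. The measure $\mu^K$ draws
each letter $x_n$ from $\nu_n$, with two exceptions in every special block:
\begin{itemize}
\item The word on the active window is drawn from its $\nu$-conditional law
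given the past, conditioned further on $F_k$ if $k\in K$, and on $A_{k,k}$ if
$k-1\in K$.
\item The letter $x_{N_k}$ is drawn from $\rho_{N_k}$.
\end{itemize}
Let $\C$ consist of the measures $\mu^K$ with $K$ infinite.

\emph{The class is predicted by $\rho$.} Let $\mu=\mu^K\in\C$. The error
$d_n(\mu,\rho)$ can be non-zero on only two kinds of steps.

First let $n\in I_h$ in a special block $k$. Then $d_n=0$ unless $x_{1:T_k}=h$,
and by (\ref{eq:address}) this event has $\mu$-probability at most $2^{-k}$.
Given such a past up to the window, $\mu$ is $\nu$ conditioned on an event of
probability at least $2^{-k-1}$. By the chain rule, the conditionally expected
errors in the window sum to at most $(k+1)\log2$. Thus
$\E_\mu d_n\le(k+1)2^{-k}$.

Next let $n=N_k$, where block $k$ is not special. Given $x_{1:N_{k-1}}$, the flag
has probability at most $2^{-J_k}$. By (\ref{eq:flag}),
\[
 \E_\mu d_n(\mu,\rho)\le\E_\mu\big[2^{-J_k}\log(|\X|(J_k+1))\big].
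\]
This tends to $0$, because $J_k\ge\#\{i\in K:i+1<k\}\to\infty$ $\mu$-a.s.

\emph{The union is not predicted by $\sigma$.} Suppose that
$\E_\nu a_n(\nu,\sigma)\to0$. We choose $k_1<k_2<\dots$ inductively. Let
$\mu'=\mu^{\{k_1,\dots,k_{j-1}\}}$. This measure has the conditional
probabilities of $\nu$ from some step on, and $\nu$ is positive on all words.
Hence $\mu'\le C\nu$ for some constant $C$, and there is an $M$ with
$\mu'\{J_\infty>M\}\le1/j$. With $k_0=0$, choose $k_j\ge k_{j-1}+2$ such that
\[
 2^{M+1}C\,\E_\nu a_{N_{k_j}}(\nu,\sigma)\le1/j .
\]

Let $\mu=\mu^K$ for $K=\{k_1,k_2,\dots\}$. Fix $j$, put $k=k_j$ and $n=N_k$, and
let $\mu',C,M$ be those of stage $j$. The measures $\mu$ and $\mu'$ agree up to
step $N_{k-1}$, so $\mu\{J_k>M\}\le1/j$. Moreover
$\mu(x_{<n})\le2^{J_k+1}\mu'(x_{<n})$. Therefore
\[
 \E_\mu a_n(\nu,\sigma)\le2\mu\{J_k>M\}+2^{M+1}C\,\E_\nu a_n(\nu,\sigma)\le3/j .
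\]
On the other hand, $\mu$-a.s.\ the flag $F_k$ is raised, $J_k\ge j-1$, and
$\mu_n=\rho_n$. By (\ref{eq:flag}) and the triangle inequality,
\[
 \E_\mu a_n(\mu,\sigma)\ge2(1-1/j)(1-1/|\X|)-3/j .
\]
Letting $j\to\infty$ completes the proof.
\end{proof}

\section{Adding the I.I.D.\ Measures}\label{sec:iid}

A common rate makes it possible to add any countable class. We now turn to the
class $\I$ of all i.i.d.\ measures. Laplace's rule predicts it almost surely, and
also at rate $1/n$. To recall why, let $s_x$ be the number of occurrences of $x$
among $s$ independent letters with law $\theta$. Then
$\theta_x\E\frac1{s_x+1}\le\frac1{s+1}$, so Jensen's inequality gives
\begin{equation}\label{eq:laplace}
 \E\sum_{x\in\X}\theta_x\log\frac{\theta_x(s+r+1)}{s_x+1}
 \le\log\frac{s+r+1}{s+1}\le\frac r{s+1}.
\end{equation}
By Corollary~\ref{cor:pos}(ii), $\I$ can be added to every class of rate
$o(1/n)$. The next theorem deals with the slower rates.

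\begin{theorem}[\boldmath The threshold $n^{-r/2}$]\label{th:iid}
Let $|\X|=r+1$.
\begin{itemize}
\item[(i)] If $\C$ is predictable at rate $n^{-r/2}$, then $\C\cup\I$ is
predictable in the mean.
\item[(ii)] Let $\eta_n\ge1/n$ be a non-increasing rate such that
$\eta_nn^{r/2}$ is unbounded. There are a class $\C$ and a predictor $\rho$ with
$\sup_{\mu\in\C}\E_\mu d_n(\mu,\rho)=O(\eta_n)$, such that for every $\sigma$
that predicts $\I$ in the mean some $\mu\in\C$ has
$\limsup_n\E_\mu a_n(\mu,\sigma)\ge1$.
\end{itemize}
\end{theorem}

Part (i) is just beyond the reach of Theorem~\ref{th:dom}. We use two kinds of
elections. A common election serves all parameters outside a bounded number of
small cubes, and each remaining cube gets an election of its own.

\begin{proof}[Proof of (i)]
Condition (A) holds with $\C_1=\I$, $\rho^1$ Laplace's rule,
$\C_2=\C\setminus\I$ and $\eta_n=n^{-r/2}$. Fix a level and $j$. We construct the
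objects required by Lemma~\ref{lem:test}.

\emph{Cubes.} Write the unit vector $(\sqrt{\theta_x})_{x\in\X}$ in spherical
coordinates $\phi\in\Phi=[0,\pi/2]^r$, and let $P_\phi$ be the i.i.d.\ measure
with law $\theta$. The map from $\phi$ to this vector is 1-Lipschitz. The
Hellinger bound for product measures thus gives
$|P_\phi(A)-P_{\phi'}(A)|\le\sqrt t\,\|\phi-\phi'\|_2$ for events $A$ determined
by $x_{1:t}$.

Let $\Pi_t$ be the coarsest partition of $\Phi$ into equal dyadic cubes of
diameter at most $1/(j\sqrt t)$. These partitions are nested. The number $p_t$
of cubes in $\Pi_t$ satisfies $\eta_t\le C/p_t$, where $C=(\pi j\sqrt r)^r$. On
a cube of $\Pi_t$, the probability of an event determined by $x_{1:t}$ varies by
at most $1/j$.

\emph{The common election.} Put $M=Cj^3$ and define $S\subset[j,\infty)$
recursively. Call a cube of $\Pi_t$ \emph{heavy} at step $t$ if
$P_\phi(U_t(S,j))>1/j$ for all its points $\phi$. Put $t\ge j$ into $S$ if and
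only if more than $M$ cubes are heavy at step $t$. By (\ref{eq:count}), each
$\phi$ lies in a heavy cube for at most $j^2$ steps $t\in S$. Averaging over
$\Phi$ gives $\sum_{t\in S}M/p_t\le j^2$, and so $\sum_{t\in S}\eta_t\le1/j$.

\emph{The local elections.} Choose $L\ge j$ with $Me^{-\kappa L}\le1/j$, and then
$s\ge j$ with $MLj\,\eta_s\le1/j$. For each $\phi$ define
$S_\phi\subset[s,\infty)$ recursively: $t\ge s$ belongs to $S_\phi$ if and only if
\[
 P_{\phi'}(U_t(S_\phi,L))>1/j\quad\text{for all $\phi'$ in the cube of $\Pi_t$ containing $\phi$}.
\]
By induction on $t$, the set $S_\phi\cap[1,t]$ is constant on each cube of
$\Pi_t$. By (\ref{eq:count}), $|S_\phi|\le Lj$. Each element $t$ of
$S'=\bigcup_\phi S_\phi$ belongs to $S_\phi$ on a whole cube of $\Pi_t$.
Averaging over $\Phi$ gives $\sum_{t\in S'}1/p_t\le Lj$, and so
$\sum_{t\in S'}\eta_t<\infty$.

\emph{The tests.} Put $R_j=[1,s)\cup S\cup S'$. For $t\notin R_j$ let $G^j_t$ be
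the union of $V_t(S,j)$ and the events $V_t(S_\phi,L)$ with $\phi$ in a heavy
cube. There are at most $M$ distinct events of the second kind. For
$\mu\in\C_2$ and large $j$, Lemma~\ref{lem:vote} and (\ref{eq:b}) give
\[
 \mu(G^j_t)\le e^{-\kappa j}+\frac{C_\mu}j+M\big(e^{-\kappa L}+C_\mu Lj\,\eta_s\big)
 \le e^{-\kappa j}+\frac{2C_\mu+1}j .
\]

Now let $\mu=P_\phi$ and $t\notin R_j$. If the cube of $\phi$ is not heavy, then
$\mu(U_t(S,j))\le2/j$, and we use $G^j_t\supset V_t(S,j)$. If it is heavy, we use
$G^j_t\supset V_t(S_\phi,L)$, noting that $\mu(U_t(S_\phi,L))\le2/j$ because
$t\notin S_\phi$. In both cases Lemma~\ref{lem:vote} gives
\[
 \mu(D_t\setminus G^j_t)\le e^{-\kappa j}+b_\mu([j,\infty))+2/j .
\]
Both bounds tend to $0$ as $j\to\infty$, so Lemma~\ref{lem:test} applies.
\end{proof}

For the lower bound we let the digits of the parameter name steps on which
$\rho$ makes an unusual forecast. After $n$ observations about $n^{r/2}$ names
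can be told apart. If a digit is random, each step is therefore unlikely to be
named, and $\rho$ can afford to be wrong there. A predictor for $\I$ has no such
freedom, since for a fixed parameter the named steps are not random.

\begin{proof}[Proof of (ii)]
\emph{Scales.} Put $N_0=Q_0=1$. For $k\ge1$ let $H_k=16kQ_{k-1}^2$. As $\eta_n$
is non-increasing, $\eta_{4N}N^{r/2}$ is unbounded in $N$. Choose
$N_k\ge\max(2N_{k-1},2^r,4H_k)$ with $\eta_{4N_k}\ge(H_k/N_k)^{r/2}$, and put
\[
 B_k=\big\lfloor\min\big(N_k^{1/r},\sqrt{N_k/H_k}\big)\big\rfloor\ge2,
 \qquad Q_k=4B_kQ_{k-1}.
\]
Using also $\eta_{4N_k}\ge1/(4N_k)$, we get
\begin{equation}\label{eq:scales}
 B_k^r\le N_k,\qquad kQ_k^2\le N_k,\qquad B_k^{-r}\le2^{r+2}\eta_{4N_k}.
\end{equation}
Let ${\cal M}_k=\{0,\dots,B_k-1\}^r$. Fix an injection $t_k$ from ${\cal M}_k$
to the even numbers in \emph{block} $k$, the interval $[2N_k,4N_k)$. The blocks
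are disjoint.

\emph{Digits.} To a sequence $m=(m_k)_{k\ge1}$ with $m_k\in{\cal M}_k$ assign the
distribution $\theta=\theta(m)$ given by
\[
 6r\,\theta_i=1+\sum_{k\ge1}\frac{m_{k,i}}{Q_k}\quad(1\le i\le r),
 \qquad\theta_0=1-\sum_{i=1}^r\theta_i .
\]
For $k\ge0$ we have
\begin{equation}\label{eq:tail}
 0\le\sum_{h>k}\frac{m_{h,i}}{Q_h}\le\sum_{h>k}\frac1{4Q_{h-1}}\le\frac1{3Q_k}.
\end{equation}
Hence all $\theta_i$ are positive and $\theta_0\ge3/4$. Also, $6rQ_k\theta_i$
has fractional part at most $1/3$, and its integer part is congruent to
$m_{k,i}$ modulo $B_k$.

Let $\hat\theta_i$ be the frequency of the letter $i$ among
$x_1,x_3,\dots,x_{2N_k-1}$. Let $y_i$ be the integer nearest to
$6rQ_k\hat\theta_i$, with ties rounded up. Define $\hat m_k\in{\cal M}_k$ by
$\hat m_{k,i}\equiv y_i\pmod{B_k}$. Then $\hat m_k\equiv m_k+Z$, where
$Z_i=y_i-\lfloor6rQ_k\theta_i\rfloor$. If $Z_i\ne0$, then
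\[
 6rQ_k|\hat\theta_i-\theta_i|\ge|Z_i|-\tfrac12-\tfrac13\ge|Z_i|/6 .
\]
Suppose the letters on odd steps are i.i.d.\ with law $\theta(m)$, and write
$\Pr_m$ for their joint law. Hoeffding's inequality and (\ref{eq:scales}) give
\[
 {\Pr}_m\{Z=z\}\le g_k(z):=2\exp\Big(-\frac{k\|z\|_\infty^2}{648r^2}\Big),
 \qquad z\in\mathbb Z^r .
\]
Put $\delta_k=\sum_{z\ne0}g_k(z)$, which tends to $0$, and
$\Gamma=\sum_zg_1(z)<\infty$. Then
\begin{equation}\label{eq:decode}
 {\Pr}_m\{\hat m_k\ne m_k\}\le\delta_k,\qquad
 \sum_{m_k\in{\cal M}_k}{\Pr}_m\{\hat m_k=w\}\le\Gamma\quad(w\in{\cal M}_k).
\end{equation}
In the sum the other digits are held fixed. The second bound holds because each
$z$ is congruent to $w-m_k$ for exactly one $m_k$.

\emph{The predictor and the class.} Call $t_k(\hat m_k)$ the \emph{named} step
of block $k$; it is known before the block begins. Let $q(0)=1/4$ and
$q(i)=3/(4r)$ for $i\ge1$. On named steps put $\rho_n=q$. On all other steps let
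$\rho_n$ be Laplace's estimate from the $\lfloor n/2\rfloor$ earlier letters
with odd indices.

For $K\subset\N$, the measure $\nu^{m,K}$ draws $x_n$ from $q$ on the named steps
of the blocks $k\in K$, and from $\theta(m)$ on all other steps. Its letters on
odd steps are i.i.d., so (\ref{eq:decode}) applies. Given $v=(v_k)_{k\in K}$
with $v_k\in{\cal M}_k$, let $\pi^{K,v}$ be the law of $m$ under which $m_k=v_k$
for $k\in K$, and the other digits are independent and uniform. The class $\C$
consists of all measures
\[
 \mu^{K,v}=\int\nu^{m,K}\,\pi^{K,v}(dm).
\]

\emph{The rate of $\rho$.} By the log-sum inequality, the quantity
\[
 \E_\mu d_n(\mu,\rho)=\sum_{x_{1:n}}\mu(x_{1:n})
 \log\frac{\mu(x_{1:n})}{\mu(x_{<n})\rho_n(x_n)}
\]
is convex in $\mu$. So it suffices to bound its value at $\nu^{m,K}$, averaged
over $m$. By (\ref{eq:laplace}), the event that $n$ is not named contributes at
most $2r/n$. On the named step of a block $k\in K$ the error is zero. On the
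named step of a block $k\notin K$ it is at most $\log(4r)$. By (\ref{eq:decode})
and (\ref{eq:scales}), a given step $n$ of such a block is named with average
probability at most $\Gamma B_k^{-r}\le2^{r+2}\Gamma\eta_n$. Thus
\[
 \E_\mu d_n(\mu,\rho)\le\big(2r+2^{r+2}\Gamma\log(4r)\big)\eta_n
 \qquad\text{for all $\mu\in\C$ and all $n$}.
\]

\emph{The failure of $\sigma$.} Let $\sigma$ predict $\I$ in the mean, and put
$f_n=\max(0,\frac34-\sigma_n(0))$. The mean of $f_n$ tends to $0$ under the
i.i.d.\ measure with law $\theta(m)$. It also tends to $0$ under $\nu^{m,K'}$ for
finite $K'$, since this measure has a bounded density with respect to the
i.i.d.\ one.

Put $k_0=0$. Suppose that $K'=\{k_1,\dots,k_{j-1}\}$ and the digits $v_k$,
$k\in K'$, have been chosen, and let $\pi'$ be the corresponding law of $m$. By
bounded convergence,
\[
 \int\E_{\nu^{m,K'}}f_{t_k(m_k)}\,\pi'(dm)\to0\qquad(k\to\infty).
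\]
Choose $k=k_j>k_{j-1}$ such that this integral is at most $1/j$ and
$Q_{k-1}\ge4jN_{k_{j-1}}$. For some value $v_k$ the integral is still at most
$1/j$ when $\pi'$ is replaced by $\pi_j=\pi'(\,\cdot\,|m_k=v_k)$. With
$n_j=t_k(v_k)$ and $\lambda^j=\int\nu^{m,K'}\pi_j(dm)$, this says that
$\E_{\lambda^j}f_{n_j}\le1/j$.

Let $K=\{k_1,k_2,\dots\}$ and $\mu=\mu^{K,v}$. We compare $\mu$ with $\lambda^j$
before step $n_j$. Couple $m\sim\pi^{K,v}$ and $m'\sim\pi_j$ so that their
digits with indices below $k_{j+1}$ agree. By (\ref{eq:tail}), the total
variation distance between $\theta(m)$ and $\theta(m')$ is at most
$1/Q_{k_{j+1}-1}\le1/(jn_j)$. Generate the two sequences together, coupling
optimally on each step. They can first differ before $n_j$ for two reasons. One
is the difference between $\theta(m)$ and $\theta(m')$, which has total
probability at most $1/j$. The other is that $\hat m_{k_j}\ne v_{k_j}$, which
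has probability at most $\delta_{k_j}$. Hence
\[
 \E_\mu\sigma_{n_j}(0)\ge\tfrac34-\E_\mu f_{n_j}\ge\tfrac34-\tfrac2j-\delta_{k_j}.
\]
But under $\mu$ step $n_j$ is named with probability at least $1-\delta_{k_j}$,
so $\mu\{x_{n_j}=0\}\le\frac14+\delta_{k_j}$. Therefore
\[
 \E_\mu a_{n_j}(\mu,\sigma)\ge2\big(\E_\mu\sigma_{n_j}(0)-\mu\{x_{n_j}=0\}\big)
 \ge1-\tfrac4j-4\delta_{k_j},
\]
and the right-hand side tends to 1.
\end{proof}

\begin{corollary}[\boldmath The threshold $1/n$ for two arbitrary classes]\label{cor:two}
If two classes are predictable at a rate $o(1/n)$, their union is predictable in
the mean. Already for $\X=\{0,1\}$ there are two classes, each predictable at
rate $1/n$ with a uniform constant, whose union is not predictable in the mean.
\end{corollary}

\begin{proof}
The first claim follows from Corollary~\ref{cor:pos}(ii). For four letters the
second follows from (\ref{eq:laplace}) and Theorem~\ref{th:iid}(ii) with $r=3$
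and $\eta_n=1/n$. Now write each letter as two bits. By the chain rule, the
expected KL errors on the two bits add up to that on the letter, so the rates
are preserved. Conversely, a predictor of bits gives a predictor of letters
whose expected absolute error is at most the sum of those on the two bits. So
the union remains unpredictable.
\end{proof}

The table collects the answers. A plus means that any class described by the row
can be added to every class with the rate in the column, the union being
predictable in the mean. Here $\omega_n$ increases to infinity as slowly as one
likes, and the last column assumes only $\E_\mu d_n\to0$ for each $\mu$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
 &$o(1/n)$&$1/n$&$\omega_n/n$&$1/\sqrt n$&$\omega_n/\sqrt n$&no rate\\\hline
 countable class &$+$&$+$&$+$&$+$&$+$&$-$\\\hline
 i.i.d., $|\X|=2$ &$+$&$+$&$+$&$+$&$-$&$-$\\\hline
 i.i.d., $|\X|=3$ &$+$&$+$&$-$&$-$&$-$&$-$\\\hline
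 i.i.d., $|\X|\ge4$&$+$&$-$&$-$&$-$&$-$&$-$\\\hline
\end{tabular}
\end{center}

\section{Miscellaneous}\label{sec:misc}

\paradot{Dominance does not replace a rate}
Let $\nu$ in Theorem~\ref{th:single} be the fair coin. Block $k$ multiplies the
ratio $\mu^K/\nu$ by at most $2^{k+2}$, and only after step $T_k$. The steps
$T_k$ can be taken as late as we wish. So for any $c_n\in(0,1]$ tending to $0$ we
can arrange that $\nu(x_{1:n})\ge c_n\mu(x_{1:n})$ for all $\mu\in\C$ and all
words. For slowly decreasing $c_n$, the coin then predicts $\C\cup\{\nu\}$ almost
surely in average KL divergence \cite[Thm.~6]{RH}. Proposition~7 of \cite{RH}
shows that a measure dominating with such coefficients may fail on individual
steps. On our class every predictor fails, although one succeeds as soon as the
coin itself is removed.

\paradot{Measures that can always be added}
Neither assumption on $\nu$ in Theorem~\ref{th:single} can be omitted. For
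positivity, take a perfect binary tree with at most one branching node at each
depth. Let $\nu$ follow the tree and toss a fair coin at branching nodes. This
measure is non-atomic. Given $\rho$, let $\sigma$ follow the tree at its
non-branching nodes and agree with $\rho$ elsewhere. Then $\sigma$ predicts
$\nu$ in the mean, since the $\nu$-probability of being at a branching node tends
to $0$. For any $\mu$, the expected error at non-branching nodes is twice the
probability of leaving the tree on step $n$, which also tends to $0$. So
$\sigma$ predicts in the mean whatever $\rho$ does.

For atoms we have the following statement, which covers purely atomic measures
that are positive on all words.

\begin{proposition}[Countably many sequences]
If $\C$ is predictable in the mean, it remains so after adding all measures
concentrated on a given countable set $\{z^1,z^2,\dots\}\subset\X^\infty$.
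\end{proposition}

\begin{proof}
We may assume that the $z^i$ are distinct and infinite in number. Let $\rho$
predict $\C$, and put $e_i(n)=1-\rho(z^i_n|z^i_{<n})$. Choose $s_k\ge k$ such
that the words $z^i_{<s_k}$, $i\le k$, are distinct. Divide $[0,1]^k$ into cubes
of side $1/k$. For all but finitely many $n$, the cube containing
$(e_i(n))_{i\le k}$ also contains $(e_i(t))_{i\le k}$ for at least $k$ steps
$t\in(s_k,n)$. Choose $n_1<n_2<\dots$ so that this holds for all $n\ge n_k$.

For $n_k\le n<n_{k+1}$, let $\sigma_n$ be concentrated on $z^i_n$ if
$x_{<n}=z^i_{<n}$ for some $i\le k$. In all other cases let $\sigma_n=\rho_n$.
The conditional probabilities of any measure tend to 1 along each of its atoms,
so $\sigma$ predicts the added measures almost surely. For $\mu\in\C$ and each of
the $k$ steps $t$ above,
\begin{align*}
 \E_\mu a_n(\sigma,\rho)&=2\sum_{i\le k}\mu(z^i_{<n})e_i(n)
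 \le\frac2k+2\sum_{i\le k}\mu(z^i_{<t})e_i(t)\\
 &\le\frac2k+\E_\mu a_t(\mu,\rho)+2\sum_{i\le k}\big(\mu(z^i_{<t})-\mu(z^i_{1:t})\big).
\end{align*}
The last sum, added over all $t>s_k$, is at most 1. So it is at most $1/k$ for
one of our steps. Hence
$\E_\mu a_n(\sigma,\rho)\le4/k+\sup_{t>k}\E_\mu a_t(\mu,\rho)$, which tends
to~$0$.
\end{proof}

\section{Outlook and Conclusion}

We have shown that the classes predictable in the mean are not closed under
unions, nor even under adding one measure. Thus the time average in
\cite[Prop.~9]{RH} cannot be removed by any choice of the combined predictor.
This restricts the possible outcomes of the programme of \cite{RH}. For this
criterion, no property stable under unions, such as being generated by a
countable family of rules, can characterize the predictable classes. Rates of
convergence restore the closure, and we have located the thresholds for
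countable classes, for i.i.d.\ measures, and for two classes with a common rate.

Two questions are left open. By Pinsker's inequality our negative results also
exclude $\E d_n\to0$ on the union, whereas the positive ones give only
$\E a_n\to0$. We do not know whether they can be strengthened to $\E d_n\to0$
when both classes have this property. It would also be of interest to find the
threshold for other classes in place of $\I$, and to learn when it coincides
with the best coefficients of dominance, as it does for i.i.d.\ measures on two
and on three letters.

\end{document}
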